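\documentclass[11pt]{article}

\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\def\one{\mathbf{1}}
\def\diag{\mathrm{diag}}
\def\sub{2^{O(\sqrt{\log n})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{discussion}{Discussion}

\begin{document}

\title{Multi-Scale Shortcut Sampling and Almost-Linear-Time\\ Computation of Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranking the nodes of a network by a random walk amounts to computing a stationary distribution. In a directed network the entries of this distribution can be exponentially small, and the walk can take exponential time to mix. We study the problem of approximating \emph{every} entry to within a factor $e^{\pm\epsilon}$, for an \emph{arbitrary} irreducible Markov chain. We refer to it as {\sc RelativeStationary}.

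We give a randomized algorithm that solves this problem with $m\,\sub\log^{O(1)}(1/\epsilon)$ arithmetic operations on chains with $n$ states and $m$ transitions. The bound does not depend on the mixing time, the smallest stationary probability, or the range of the transition probabilities. It also holds for personalized PageRank with any teleportation constant, for hitting times and absorption probabilities, and for every diagonally dominant M-matrix system with a nonnegative right-hand side. An almost-linear bound for entrywise accuracy was known for symmetric systems with bounded integer entries. For directed systems the best bound was about $mn$, even when the condition number is polynomial.

The algorithm has two main ingredients. The first is a multi-scale sampling scheme. We show that $n^{o(1)}$ samples from the personalized PageRank vectors of each node, at a geometric sequence of teleportation constants, form a graph in which every pair of nodes with polynomially large hitting probability is joined by a path of $n^{o(1)}$ arcs. The second is a contraction procedure that reduces an arbitrary chain to polylogarithmically many linear systems with polynomial condition number.
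\end{abstract}
\newpage

\section{Introduction}

Many measures of significance in a network are defined by a random walk. PageRank and personalized PageRank are stationary distributions, and hitting times and absorption probabilities can be read off from stationary distributions. Fast algorithms for these quantities rely on two assumptions: that the values of interest are not too small, and that the walk does not take too long to forget where it started. In this paper we remove both.

\paragraph{Significance at Every Scale}

Borgs, Brautbar, Chayes and Teng \cite{BBCT} showed how to find the nodes that hold a $\theta$ fraction of the total PageRank in time $\tilde O(1/\theta)$, for a fixed teleportation constant $\alpha$. Their main subroutine approximates a personalized PageRank vector with a small multiplicative error plus an additive error $\theta$, at a cost of $\tilde O(1/(\alpha\theta))$. If one may read the whole network, directed Laplacian solvers \cite{CKPPSV,CKKPPRS} make the dependence on $1/\theta$ and $1/\alpha$ polylogarithmic. For a walk without teleportation, the mixing time takes the place of $1/\alpha$.

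These logarithms can be as large as the network. Take a directed path on $n$ nodes and add a link from every node back to the first. The stationary probability of the $i^{th}$ node is proportional to $2^{-i}$. Now take two such paths, and redirect the last node of each to the first node of the other. The result is an unweighted graph of out-degree two with mixing time $2^{\Omega(n)}$. We therefore consider the problem with no threshold and no teleportation.

\begin{quote}
{\bf {\sc RelativeStationary}:}
{\em Given an irreducible Markov chain with stationary distribution $\pi$, and $\epsilon\in(0,1/2]$, compute a vector $\hat\pi$ with $e^{-\epsilon}\pi(v)\le\hat\pi(v)\le e^{\epsilon}\pi(v)$ for every state $v$.}
\end{quote}

Our main result, Theorem~\ref{thm:main}, is an algorithm for {\sc RelativeStationary} with running time
\begin{equation}\label{eq:time}
m\cdot\sub\cdot\log^{O(1)}(1/\epsilon),
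\end{equation}
where $n$ is the number of states and $m$ the number of nonzero transitions. No other parameter of the chain enters the bound.

\paragraph{Personalized PageRanks and Linear Systems}

For a transition matrix $P$, the personalized PageRank vector of a node $u$ is
\[
\mathrm{PersonalizedPageRank}_u=\alpha\one_u\bigl(I-(1-\alpha)P\bigr)^{-1}.
\]
Its entries can be exponentially small even when $\alpha=1/2$. We approximate all of them multiplicatively in time \eqref{eq:time}, for every $\alpha>0$. One run thus identifies the significant nodes for all thresholds at once. More generally, Corollary~\ref{cor:systems} solves in time \eqref{eq:time}, with entrywise relative error, every nonsingular system whose matrix is row or column diagonally dominant with nonpositive off-diagonal entries and whose right-hand side is nonnegative. A simple lower bound shows that $\Omega(m)$ queries are needed already for personalized PageRank.

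\paragraph{Multi-Scale Shortcut Sampling}

Consider first a walk that is killed after polynomially many steps in expectation. A natural way to compute its expected numbers of visits is to find them in decreasing order, one order of magnitude at a time, with a solver that has small additive error. There can be $\Omega(n)$ orders of magnitude. Each call to the solver must therefore be confined to nodes whose values will be found soon, and the difficulty is to predict which nodes these are. Distances in the network do not help, since a walk can reach a far node almost surely although each single path to it is exponentially unlikely.

We make the prediction with an auxiliary graph.

\begin{quote}
{\bf {\sc Shortcuts}:}
{\em Given a killed walk, construct a sparse directed graph $H$ on its nodes with two properties. The walk has a polynomially large probability of getting from the tail of each arc of $H$ to its head. Conversely, if it has a polynomially large probability of getting from $u$ to $v$, then $H$ has a path from $u$ to $v$ with few arcs.}
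\end{quote}

To build $H$, every node draws $n^{o(1)}$ samples from its personalized PageRank vector at each of the teleportation constants $1,B^{-1},B^{-2},\dots$, where $B=2^{\Theta(\sqrt{\log n})}$. We prove that paths of $n^{o(1)}$ arcs then suffice. The reason is that the walk is unlikely, at any one scale, to get much closer to a target than the samples at that scale do. Hence an exponential moment bound on its progress passes from one scale to the next with a loss of only a factor two in the exponent, while the length of the walk grows by a factor $B$.

\paragraph{Contraction of Significant Edges}

An arbitrary chain has traps that take exponential time to leave. We maintain a set of \emph{roots} that the walk hits quickly from everywhere. At the start every node is a root. In each round we drop a $1/O(\log n)$ fraction of the roots, and compute the flow obtained by starting one walk at every other node and stopping it at the remaining roots. This flow can be exponentially large, but two well-conditioned systems determine it. Across an edge that carries a large flow, we then know the ratio of the stationary probabilities, so the edge can be contracted. The flow that is left is polynomially bounded, which means that the smaller root set is again hit quickly.

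\begin{discussion}
We count arithmetic operations on real numbers, as do the solvers that we call. Our reduction does not rely on cancellation between large numbers. Every call to a solver has condition number and inverse accuracy polynomial in $n/\epsilon$, and quantities of exponential size are handled only by adding, multiplying, dividing and comparing nonnegative numbers. We do not, however, carry out a rounding analysis or claim a bound on bit complexity. We also leave open whether the factor $\sub$ can be made polylogarithmic.
\end{discussion}

\paragraph{Related Work}

Local algorithms for personalized PageRank \cite{JW,ACL,BBCT} and for diagonally dominant systems \cite{AKP,KWY} take time polynomial in the inverse of an additive error. Nearly linear-time solvers, introduced by Spielman and Teng \cite{ST} and extended to directed graphs and M-matrices in \cite{CKPPSV,CKKPPRS,AJSS}, bound the error in a norm. For general directed graphs their running time also depends on a condition number. We use them as a black box.

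Entrywise accuracy is a classical concern in the numerical study of Markov chains. The elimination algorithm of Grassmann, Taksar and Heyman \cite{GTH} achieves it in $O(n^3)$ operations, as shown by O'Cinneide \cite{OC}. With exact arithmetic one can also use fast matrix multiplication, or a Krylov method with $O(mn)$ operations \cite{Wie}.

The closest works to ours are two recent papers, both of which count bit operations. Ghadiri, Nguyen and Yang \cite{GNY} solve directed diagonally dominant systems entrywise in time $mn^{1+o(1)}\log^{O(1)}(U\kappa/\epsilon)$, where $U$ bounds the integer entries and $\kappa$ is the condition number. For symmetric systems they obtain $\tilde O(m\sqrt n)$. Farfan, Ghadiri and Yang \cite{FGY} improve the symmetric bound to $\tilde O(mn^{o(1)})$. The procedure of Section~\ref{sec:decay}, which fixes entries in decreasing order and solves only on a predicted set, is taken from these papers. The prediction in \cite{FGY} uses a low-diameter cover for a symmetric distance, whereas hitting probabilities in a directed graph have no symmetry. Our contributions are the shortcut graph and the removal of $U$ and $\kappa$.

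Shortcuts that make \emph{all} reachable pairs close cannot be both almost linear in number and subpolynomial in depth \cite{Hes}, so the restriction to probable pairs is essential. Our analysis uses exponentially weighted norms in the manner of Combes and Thomas \cite{CT}. We draw samples by subsampling and bitwise decoding, a standard technique for data streams \cite{CM,JST}. Contracting traps goes back to Simon and Ando \cite{SA} and to the hierarchy of cycles of Freidlin and Wentzell \cite{FW}. Our way of treating all traps at once is modeled on Lov\'asz's parallel algorithm for minimum-cost arborescences \cite{Lov}; see also \cite{FO}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the solver that we use. Section~\ref{sec:shortcuts} solves {\sc Shortcuts} for walks of polynomial lifetime. Section~\ref{sec:contract} analyzes the contraction of significant edges. Section~\ref{sec:stationary} combines the two into an algorithm for {\sc RelativeStationary}, derives the applications, and ends with the lower bound.

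\section{Preliminaries}\label{sec:prelim}

We write $[i:j]$ for the integers from $i$ to $j$, and $\log$ for $\log_2$. Throughout, $n\ge2$ is an upper bound on the number of nodes and $m\ge n$ is an upper bound on the number of edges. Nodes have distinct names of $\ell=\lceil\log n\rceil$ bits. Vectors are row vectors, $\one$ is the all-ones vector, and $\one_A$ is the indicator of $A$. For a matrix $M$ and sets $A,A'$, the sums of the corresponding entries are denoted by $M(u,A)$ and $M(A,A')$. The largest absolute row sum of $M$ is $\|M\|$.

For nonnegative numbers, $a\approx_\delta a'$ means $e^{-\delta}a'\le a\le e^\delta a'$. For vectors and matrices it is meant entrywise. This relation is preserved by sums, and the errors add under products and quotients. ``With high probability'' means with probability at least $1-n^{-c}$, for any desired constant $c$.

A \emph{network} $w$ is a strongly connected directed graph with positive edge weights $w(u,v)$. Let $d(u)=\sum_vw(u,v)$. A \emph{stationary vector} of $w$ is a positive vector $\pi$ with
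\[
\sum_u\pi(u)w(u,v)=\pi(v)d(v)\qquad\text{for all }v.
\]
It is unique up to scaling. If $w$ is a transition matrix, it is a multiple of the stationary distribution. Changing the weights by factors $e^{\pm\delta}$ changes it by factors $e^{\pm n\delta}$ (Lemma~\ref{lem:perturb}).

A \emph{killed walk} on a set $U$ is a nonnegative matrix $Q$ with row sums at most $1$ for which $K=\sum_{t\ge0}Q^t=(I-Q)^{-1}$ converges. The entry $K(u,v)$ is the expected number of visits to $v$ by the walk started at $u$. We call $\|K\|$ the \emph{lifetime}, and use $\kappa\ge1$ for an upper bound on it. Deleting nodes or decreasing entries of $Q$ can only decrease $K$. The walk from $a$ visits $u$ with probability $K(a,u)/K(u,u)$, so $K(a,v)\ge K(a,u)K(u,v)/K(u,u)$. It follows that for $b\ge0$ the vector $x=bK$ satisfies
\begin{equation}\label{eq:harnack}
x(v)\ge x(u)K(u,v)/\kappa .
\end{equation}

\begin{observation}\label{obs:close}
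Let $Q$ be a killed walk on $U$ and let $b$ be a positive vector. Add a node $o$ with weights $w(o,v)=b(v)$ and $w(u,o)=1-Q(u,U)$, and let $w=Q$ on $U$. Then $w$ is a network, and its stationary vectors satisfy $\pi(v)/\pi(o)=(bK)(v)$ for $v\in U$.
\end{observation}
\begin{proof}
Every node can reach $o$ because $K$ is finite. The stationarity equations on $U$ read $\pi_U(I-Q)=\pi(o)b$.
\end{proof}

We use the following result of Cohen et al.\ \cite{CKPPSV,CKKPPRS}. It is also a special case of the M-matrix solver of \cite{AJSS}.

\begin{theorem}[Additive Solver]\label{thm:solver}
Let $Q$ be a killed walk of lifetime at most $\kappa$, with at most $m'$ nodes and nonzero entries in total. Given a vector $b$ and $\xi\in(0,1/2]$, one can compute $bK$ or $Kb^T$ with error at most $\xi\max_v|b(v)|$ in every entry, with high probability, in time $m'\log^{O(1)}(n\kappa/\xi)$.
\end{theorem}

Tiny entries of $Q$ play no role here, since entries below $\xi/(n\kappa)^{O(1)}$ can be deleted first. An answer can be checked through its residual, so repetition gives failure probability $n^{-c}$ even when $m'$ is small. We make $n^{O(1)}$ calls to this solver, and assume from now on that they all succeed.

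\section{Multi-Scale Sampling of Shortcuts}\label{sec:shortcuts}

We first give the quantitative form of the problem. Let $Q$ be a killed walk. A directed graph $H$ on its nodes is a \emph{$(\sigma,\eta,h)$-shortcut graph} if
\begin{itemize}
\item every arc $(u,v)$ of $H$ has $K(u,v)\ge\sigma$, and
\item whenever $K(u,v)\ge\eta$, there is a path from $u$ to $v$ in $H$ with at most $h$ arcs.
\end{itemize}
Taking all pairs with $K(u,v)\ge\eta$ gives $h=1$, but may require $n^2$ arcs. Taking the edges of $Q$ that are not too light requires only $m$ arcs, but may give $h=n-1$. We will get $m\,n^{o(1)}$ arcs and $h=n^{o(1)}$ when the lifetime and $1/\eta$ are polynomial.

\subsection{The Scales of a Walk}

Let $Q$ have lifetime at most $\kappa$, and set
\begin{equation}\label{eq:params}
k=\bigl\lceil\sqrt{\log(8\kappa)}\,\bigr\rceil,\qquad B=2^k,\qquad\rho=\frac1{32B^2}.
\end{equation}
For $i\in[0:k]$ let $\alpha_i=B^{-i}$ and
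\[
M_i=\sum_{t\ge1}\alpha_i(1-\alpha_i)^{t-1}Q^t=\alpha_iQ\bigl(I-(1-\alpha_i)Q\bigr)^{-1}.
\]
This is one step of $Q$ followed by the personalized PageRank matrix with teleportation constant $\alpha_i$. Its row sums are at most $1$, and $M_0=Q$. If each time $t\ge1$ is marked independently with probability $\alpha_i$, then $M_i$ takes the walk to the next marked time. Keeping each mark with probability $1/B$ gives the marks of the next scale. Therefore
\begin{equation}\label{eq:scales}
M_{i+1}=\sum_{t\ge1}\frac1B\Bigl(1-\frac1B\Bigr)^{t-1}M_i^{\,t}
\qquad\text{and}\qquad
K=I+B^k\sum_{t\ge1}M_k^{\,t}.
\end{equation}
Moreover $M_i\le\alpha_iK$ entrywise, and so $\|M_k\|\le\kappa/B^k\le1/8$.

Say that a node $u$ \emph{sees} a set $A$ if $Q(u,A)>0$, or if $M_i(u,A)\ge\rho$ for some $i\in[0:k]$. For a target $v$, define
\[
A_0=\{v\},\qquad A_{j+1}=A_j\cup\{u:\ u\text{ sees }A_j\},\qquad D_v(u)=\min\{j:\ u\in A_j\}.
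\]
No randomness is involved in these sets. The next lemma is the heart of the construction.

\begin{lemma}[Multi-Scale Decay]\label{lem:decay}
For all nodes $u$ and $v$,
\[
K(u,v)\le2B^k\exp\Bigl(-\frac{D_v(u)}{8B^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $D=D_v$. It is finite exactly on the nodes that can reach $v$, and $K(u,v)=0$ for all other $u$. A walk between two nodes that can reach $v$ uses only such nodes. We may thus restrict all matrices to them, and \eqref{eq:scales} remains true.

For a nonnegative matrix $M$ and $\lambda\ge0$, let
\[
\|M\|_\lambda=\max_u\sum_aM(u,a)\,e^{\lambda(D(u)-D(a))}.
\]
This is the norm of a diagonal conjugate of $M$, so it is subadditive and submultiplicative. A node $u$ does not see the set $F_u=\{a:D(a)\le D(u)-2\}$. That is,
\begin{equation}\label{eq:notsee}
Q(u,F_u)=0\qquad\text{and}\qquad M_i(u,F_u)<\rho\quad\text{for all }i\in[0:k].
\end{equation}

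Let $\lambda_i=2^{-i}/(4B)$. We show by induction that $\|M_i\|_{\lambda_i}\le2$ for $i\in[0:k]$. For $i=0$, the first part of \eqref{eq:notsee} gives $\|Q\|_{\lambda_0}\le e^{\lambda_0}\le2$.

Assume the claim for some $i<k$, and consider the sum that defines $\|M_i\|_{\lambda_{i+1}}$. The nodes outside $F_u$ contribute at most $e^{\lambda_{i+1}}\le1+1/(4B)$. Since $\lambda_i=2\lambda_{i+1}$, the Cauchy--Schwarz inequality bounds the contribution of $F_u$ by
\[
\sqrt{M_i(u,F_u)\,\|M_i\|_{\lambda_i}}\le\sqrt{2\rho}=\frac1{4B}.
\]
Hence $\|M_i\|_{\lambda_{i+1}}\le\mu$, where $\mu=1+1/(2B)$. By \eqref{eq:scales},
\[
\|M_{i+1}\|_{\lambda_{i+1}}\le\sum_{t\ge1}\frac1B\Bigl(1-\frac1B\Bigr)^{t-1}\mu^t
=\frac{\mu}{B-(B-1)\mu}=\frac{2B+1}{B+1}<2,
\]
which completes the induction.

One more use of Cauchy--Schwarz gives $\|M_k\|_{\lambda_{k+1}}\le\sqrt{\|M_k\|\,\|M_k\|_{\lambda_k}}\le1/2$. By \eqref{eq:scales}, $\|K\|_{\lambda_{k+1}}\le1+B^k$. The lemma follows because $D(v)=0$ and $\lambda_{k+1}=1/(8B^2)$.
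\end{proof}

\subsection{Sampling from All Rows at Once}

We cannot afford to sample from the rows of $M_i$ by simulating walks. We can, however, multiply $M_i$ by a vector. A few products give one sample from every row. Samples from different rows are correlated, which will not matter.

Let $M$ be a nonnegative matrix with row sums at most $1$. For a set $Z$ of nodes, let $Z_{j,\beta}$ consist of those whose $j^{th}$ bit is $\beta$.

\begin{algorithm}[ht]
\caption{SampleRows}
\begin{algorithmic}[1]
\REQUIRE approximate products with $M$, cutoff $\tau\in(0,1)$.
\STATE $J=\lceil\log(16\ell/\tau)\rceil$. Choose $q$ uniformly from $\{2^{-1},\dots,2^{-J}\}$.
\STATE Put each node in $Z$ independently with probability $q$.
\STATE With $2\ell+1$ products, compute for all $u,j,\beta$ estimates $\hat M(u,Z)$ and $\hat M(u,Z_{j,\beta})$ with additive error at most $\tau/(8\ell)$.
\FOR{each row $u$}
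\STATE Let $a$ be the string whose bit $a_j$ maximizes $\hat M(u,Z_{j,a_j})$, for $j\in[1:\ell]$.
\STATE Output $(u,a)$ if $\hat M(u,Z)-\sum_j\hat M(u,Z_{j,1-a_j})\ge\tau/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
Every pair $(u,a)$ output by {\rm SampleRows} has $M(u,a)\ge\tau/4$. For a fixed row $u$ and a fixed set $A$ with $M(u,A)\ge2n\tau$, a pair $(u,a)$ with $a\in A$ is output with probability at least $M(u,A)/(64\ell J)$.
\end{lemma}

\begin{proof}
The quantity tested in line 6 has error at most $(\ell+1)\tau/(8\ell)\le\tau/4$. Every node of $Z$ other than $a$ lies in some $Z_{j,1-a_j}$. So if the test passes, then $a$ is the name of a node and $M(u,a)\ge\tau/4$.

Now fix a node $a$ with $p=M(u,a)\ge\tau$. With probability $1/J$ we have $p/(16\ell)<q\le p/(8\ell)$. Given this, $a\in Z$ with probability $q$. Independently, by Markov's inequality, $M(u,Z\setminus\{a\})\le2q\le p/(4\ell)$ with probability at least $1/2$. All three events hold with probability at least $p/(32\ell J)$.

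When they hold, $\hat M(u,Z_{j,a_j})\ge7p/8$ and $\hat M(u,Z_{j,1-a_j})\le3p/8$ for each $j$, so line 5 finds $a$. The tested quantity is at least $p-p/4-\tau/4\ge\tau/2$, so $(u,a)$ is output. These events are disjoint for different $a$. Summing over $a\in A$ proves the lemma, since the entries below $\tau$ account for at most half of $M(u,A)$.
\end{proof}

\subsection{A Multi-Scale Algorithm}

\begin{algorithm}[ht]
\caption{MultiScaleShortcuts}
\begin{algorithmic}[1]
\REQUIRE killed walk $Q$, lifetime bound $\kappa$, threshold $\eta\in(0,1/2]$, constant $c$.
\STATE Set $k,B,\rho$ as in \eqref{eq:params};\ \ $\tau=\rho/(2n)$;\ \ $J=\lceil\log(16\ell/\tau)\rceil$;\ \ $T=\lceil64\ell J\rho^{-1}(c+2)\ln n\rceil$.
\STATE Delete the entries of $Q$ below $\eta/(2n\kappa^2)$. Let $H$ consist of the remaining edges, and define $M_0,\dots,M_k$ from the remaining walk.
\FOR{$i=0:k$}
\STATE Run SampleRows$(M_i,\tau)$ independently $T$ times, and add all output pairs to $H$.
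\ENDFOR
\STATE Return $H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Multi-Scale Shortcuts]\label{thm:shortcuts}
Suppose that $\kappa\le n^{O(1)}$. Then {\rm MultiScaleShortcuts} takes time $m\,\sub$, and with high probability returns a $(\sigma,\eta,h)$-shortcut graph with
\[
\sigma=\eta/n^{O(1)}\qquad\text{and}\qquad h=\sub\log(1/\eta).
\]
\end{theorem}

\begin{proof}
We begin with the cost. A product with $M_i$ needs one call to the additive solver for the killed walk $(1-\alpha_i)Q$, and one product with $\alpha_iQ$. There are $(k+1)T(2\ell+1)=\sub$ such products, and each has inverse polynomial accuracy.

We turn to correctness. Let $Q^-$ be the walk after line 2, and let $K^-=(I-Q^-)^{-1}$. Since $M_i\le K^-\le K$, Lemma~\ref{lem:sample} shows that every arc of $H$ has $K(u,v)\ge\min\{\eta/(2n\kappa^2),\tau/4\}$.

Define the depths $D_v$ from $Q^-$. Fix a pair with $1\le D_v(u)<\infty$. Then $u$ sees the set $A=\{a:D_v(a)<D_v(u)\}$. If $Q^-(u,A)>0$, then $H$ has an arc from $u$ into $A$. Otherwise $M_i(u,A)\ge\rho=2n\tau$ for some $i$, and by Lemma~\ref{lem:sample} such an arc is missing with probability at most $\exp(-T\rho/(64\ell J))\le n^{-c-2}$. By a union bound, with high probability the arc is present for all pairs $(u,v)$. In that case the distance from $u$ to $v$ in $H$ is at most $D_v(u)$.

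Finally, $K-K^-=K(Q-Q^-)K^-$ has norm at most $\eta/2$. So $K(u,v)\ge\eta$ implies $K^-(u,v)\ge\eta/2$, and Lemma~\ref{lem:decay} gives $D_v(u)\le8B^2\ln(4B^k/\eta)$.
\end{proof}

\section{Contraction of Significant Edges}\label{sec:contract}

In this section we show how to shorten the lifetime of a walk while nearly preserving stationary vectors.

\subsection{The Contraction Procedure}

Let $w$ be a network on $V$, let $R$ be a nonempty proper subset of $V$, and let $U=V\setminus R$. We call the nodes of $R$ \emph{roots}. Assume that $d(u)=1$ for $u\in U$. The restriction $Q$ of $w$ to $U$ is then a killed walk. Its \emph{occupation vector} is $z=\one K$, the expected number of visits when one walk starts from each node of $U$. For an error parameter $\gamma\in(0,1]$, set
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{10n^3}{\gamma},\qquad\delta=\frac1{4n^2\Lambda}.
\end{equation}

\begin{algorithm}[ht]
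\caption{Contract}
\begin{algorithmic}[1]
\REQUIRE network $w$, roots $R$, error $\gamma$, a vector $\hat z\approx_\delta z$ on $U$.
\STATE Call an edge $(u,v)$ with $u,v\in U$ \emph{significant} if $\hat z(u)w(u,v)\ge\Lambda$.
\STATE Let the \emph{clusters} be the connected components of the significant edges, ignoring directions. In particular, each root is a cluster by itself. Let $C(v)$ be the cluster of $v$.
\STATE Set $\hat z(r)=1$ for $r\in R$.
\STATE Return the network on the clusters with $w'(C,C')=\sum_{u\in C,\,v\in C'}\hat z(u)w(u,v)$ for $C\ne C'$.
\end{algorithmic}
\end{algorithm}

Write $d'(C)=\sum_{C'}w'(C,C')$. Let $Q'$ be the killed walk $Q'(C,C')=w'(C,C')/d'(C)$ on the clusters inside $U$, and let $K'=(I-Q')^{-1}$.

\begin{theorem}[Contraction]\label{thm:contract}
{\rm Contract} takes time $O(m)$ and has the following properties.
\begin{enumerate}
\item For each stationary vector $\pi'$ of $w'$ there is a stationary vector $\pi$ of $w$ such that $\hat z(v)\pi'(C(v))\approx_\gamma\pi(v)$ for all $v\in V$.
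\item Each cluster $C\subseteq U$ has $1/2\le d'(C)\le n^2\Lambda$, and $Q'$ has lifetime at most $2n^2\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The running time is clear. Extend $z$ by zero on $R$ and consider the flow $f(u,v)=z(u)w(u,v)$. Since $z(I-Q)=\one$, each node of $U$ has net outflow $1$. Roots have no outflow. Hence every set of nodes has net outflow at most $n$, and the total flow into $R$ is at most $n$.

To prove the first property, let $\pi$ be a stationary vector of $w$. Then $\psi(u,v)=\pi(u)w(u,v)$ is a circulation. Put $g=z/\pi$, so that $f(u,v)=g(u)\psi(u,v)$. For any $t$, the circulation is balanced across the boundary of $S=\{a:g(a)>t\}$. The net outflow of $f$ from $S$ thus equals that of $f-t\psi$, which gives
\[
\sum_{a\in S,\,a'\notin S}\psi(a,a')\bigl(g(a)-t\bigr)+\sum_{a\notin S,\,a'\in S}\psi(a,a')\bigl(t-g(a)\bigr)\le n .
\]
Every term on the left is nonnegative. For an edge $(u,v)$ inside $U$ with $g(u)\ne g(v)$, take $t$ strictly between $g(u)$ and $g(v)$, keep only the term of this edge, and let $t$ tend to $g(v)$. We obtain
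\[
f(u,v)\,\Bigl|1-\frac{g(v)}{g(u)}\Bigr|\le n .
\]
A significant edge has $f(u,v)\ge\Lambda/2$, and therefore $g(v)\approx_{4n/\Lambda}g(u)$.

For a cluster $C\subseteq U$, let $g_C$ be the value of $g$ at any one of its nodes. For $C=\{r\}$ with $r\in R$, let $g_C=1/\pi(r)$. With $\xi=\delta+4n^2/\Lambda\le\gamma/(2n)$ we have
\[
\hat z(v)\approx_\xi g_{C(v)}\pi(v)\quad\text{for all }v,
\qquad\text{and so}\qquad
w'(C,C')\approx_\xi g_C\,\psi(C,C').
\]
The network with weights $g_C\psi(C,C')$ has the stationary vector $(1/g_C)_C$. By Lemma~\ref{lem:perturb}, $w'$ has a stationary vector with $\pi'(C)\approx_{n\xi}1/g_C$. Then $\hat z(v)\pi'(C(v))\approx_{(n+1)\xi}\pi(v)$, and $(n+1)\xi\le\gamma$. Scaling $\pi$ and $\pi'$ together gives the first property.

For the second, let $C\subseteq U$ be a cluster. Then $f(C,V\setminus C)-f(U\setminus C,C)=|C|\ge1$. Each edge counted here has $\hat z(u)w(u,v)<\Lambda$: either it lies in $U$ and is not significant, or it enters a root and has $f(u,v)\le n$. Replacing $z$ by $\hat z$ thus changes each of at most $n^2$ terms by at most $2\delta\Lambda$, and the total by at most $1/2$. In vector form, on the clusters inside $U$,
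\[
d'(I-Q')\ge\tfrac12\one .
\]
This gives $d'(C)\ge1/2$ and $\one K'\le2d'$. The entries of $d'$ on these clusters sum to at most $n^2\Lambda$. So the sum of all entries of $K'$ is at most $2n^2\Lambda$.
\end{proof}

\subsection{Shortcuts for Long Walks}

A first application removes the assumption $\kappa\le n^{O(1)}$ from Theorem~\ref{thm:shortcuts}. We need this for the polylogarithmic dependence on $1/\epsilon$ in \eqref{eq:time}.

\begin{corollary}\label{cor:shortcuts}
Let $Q$ be a killed walk of lifetime at most $\kappa$, and let $\eta\in(0,1/2]$. In time $m\,\sub\log^{O(1)}(2\kappa)$ one can construct, with high probability, a $(\sigma,\eta,h)$-shortcut graph with $m\,\sub$ arcs, where
\[
\sigma=\eta/(n\kappa)^{O(1)}\qquad\text{and}\qquad h=\sub\log(\kappa/\eta).
\]
\end{corollary}

\begin{proof}
Add a node $o$ as in Observation~\ref{obs:close}, increasing $n$ by one, and run Contract with $R=\{o\}$ and $\gamma=1$. The additive solver provides $\hat z$, because $1\le z(v)\le n\kappa$. The clusters and the walk $Q'$ do not depend on the vector $b$ used in the observation.

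Let $b'(C)=\sum_{v\in C}b(v)$. The stationarity equations of $w'$ give $\pi'(C)d'(C)/\pi'(o)=(b'K')(C)$. By Theorem~\ref{thm:contract},
\[
(bK)(v)\approx_2\frac{\hat z(v)}{d'(C(v))}\,(b'K')(C(v)).
\]
Let $b$ tend to $\one_u$. The bounds on $z$ and $d'$ show that $K(u,v)$ and $K'(C(u),C(v))$ are within a factor $\Gamma=(n\kappa)^{O(1)}$ of each other.

The lifetime of $Q'$ is $n^{O(1)}$, so Theorem~\ref{thm:shortcuts} applies to it with threshold $\eta/\Gamma$. Place the resulting arcs between one chosen node of each cluster. Join every other node to the chosen node of its cluster in both directions; these arcs have $K\ge1/\Gamma$ because $K'(C,C)\ge1$. The value of $\sigma$ falls by at most a factor $\Gamma$, and $h$ grows by two.
\end{proof}

\section{Computing Stationary Distributions at Every Scale}\label{sec:stationary}

\subsection{Relative Approximation for Walks of Bounded Lifetime}\label{sec:decay}

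We now approximate every entry of $bK$, for an arbitrary vector $b\ge0$. The algorithm is the decreasing-threshold procedure of \cite{GNY,FGY}, with the shortcut graph deciding where to solve. It keeps a set $U$ of unsolved nodes and the inflow $c(v)=b(v)+\sum_{u\notin U}\hat x(u)Q(u,v)$ of each $v\in U$.

\begin{algorithm}[ht]
\caption{RelativeSolve}
\begin{algorithmic}[1]
\REQUIRE killed walk $Q$, lifetime bound $\kappa$, vector $b\ge0$, error $\epsilon\in(0,1/2]$.
\STATE $\beta=\epsilon/(8n)$;\ \ $\eta=\beta/(3n^2\kappa)$. Build a $(\sigma,\eta,h)$-shortcut graph $H$ by Corollary~\ref{cor:shortcuts}.
\STATE Let $U$ contain all nodes, $c=b$ and $\hat x=0$. No node is active.
\WHILE{some $v\in U$ has $c(v)>0$}
\STATE $\theta=\max_{v\in U}c(v)$. The \emph{seeds} are the nodes $u\in U$ with $c(u)\ge\eta\theta$.
\STATE Activate, permanently, all nodes that can be reached from a seed by at most $h$ arcs of $H$. Let $A$ be the set of active nodes in $U$.
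\STATE Compute an estimate $y$ of $c_A(I-Q_{AA})^{-1}$ with additive error at most $\eta\theta$.
\STATE For every $v\in A$ with $y(v)\ge\theta/4$, set $\hat x(v)=y(v)$ and remove $v$ from $U$. Update $c$.
\ENDWHILE
\STATE Return $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Relative Solver]\label{thm:relative}
With high probability, {\rm RelativeSolve} returns $\hat x\approx_\epsilon bK$ in time $m\,\sub\log^{O(1)}(\kappa/\epsilon)$.
\end{theorem}

\begin{proof}
Assume that $H$ is a shortcut graph, and let $x=bK$. At the start of round $t$, let $x_t$ be the vector that equals $\hat x$ outside $U$ and $c(I-Q_{UU})^{-1}$ on $U$. Initially it is $x$, and when the loop ends it is $\hat x$. Let $\theta_t$ be the threshold of round $t$.

We first analyze one round. Start walks with the weights $c$, and kill them when they leave $U$. Nodes that are not seeds have total weight at most $n\eta\theta$. For a seed $u$, each $v\in U\setminus A$ has $K(u,v)<\eta$, so the walk from $u$ visits $U\setminus A$ with probability at most $n\eta$. The total weight of walks that ever visit $U\setminus A$ is thus at most $(n+n^2)\eta\theta$. From that moment on, each makes at most $\kappa$ visits in expectation. These are the only visits that line 6 omits. Extending $y$ by zero, we get
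\[
|y(v)-x_t(v)|\le(n+n^2)\kappa\eta\theta+\eta\theta\le\beta\theta\qquad\text{for all }v\in U.
\]

Let $F$ be the set removed in line 7, and $U'=U\setminus F$. On $F$ we have $y\approx_{8\beta}x_t$. On $U'$,
\[
x_t=\bigl(c_{U'}+(x_t)_FQ_{FU'}\bigr)(I-Q_{U'U'})^{-1},
\]
and $x_{t+1}$ is given by the same expression with $y_F$ in place of $(x_t)_F$. All terms are nonnegative, so $x_{t+1}\approx_{8\beta}x_t$. The node that attains $\theta$ belongs to $F$, so there are at most $n$ rounds. Hence $x_t\approx_\epsilon x$ throughout, and the output is correct. Since $\beta\le1/32$, each $v\in U'$ has $x_{t+1}(v)\le e^{8\beta}(1/4+\beta)\theta_t\le\theta_t/2$. The new inflow is at most $x_{t+1}$, and therefore
\[
\theta_{t+1}\le\theta_t/2.
\]

It remains to bound the cost. Suppose that $v$ is activated in round $t$ from a seed $u$. Then $x(u)\ge\eta\theta_t/2$. Applying \eqref{eq:harnack} along the path in $H$ gives
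\[
x(v)\ge\tfrac12\eta\theta_t(\sigma/\kappa)^h.
\]
If $v$ is still unsolved at the start of round $t'$, then $x(v)\le2x_{t'}(v)\le2n\kappa\theta_{t'}$. So $v$ belongs to $A$ in at most
\[
1+\log(4n\kappa/\eta)+h\log(\kappa/\sigma)=\sub\log^2(\kappa/\epsilon)
\]
rounds. We store $c$ in a heap. Apart from the activation, a round then costs $\log^{O(1)}(n\kappa/\epsilon)$ for each node of $A$ and each edge leaving such a node. Summing over the rounds gives the stated bound.

For the activation, maintain the distance in $H$ from the set of all seeds so far, capped at $h+1$. Update it by breadth-first search, scanning the arcs of a node only when its distance drops. Each arc is scanned at most $h+1$ times.
\end{proof}

\subsection{Reducing the Number of Roots}

Let $P$ be an irreducible transition matrix on $V$. For a nonempty root set $R$, let $Q_R$ be the restriction of $P$ to $V\setminus R$. Suppose that $|R|\ge2$ and that $Q_R$ has small lifetime. We want a smaller root set $R'$ together with the occupation vector of $Q_{R'}$. The lifetime of $Q_{R'}$ may be exponential, because the walk may return to a dropped root exponentially often. We will skip over these returns.

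Let $(S_r)_{r\in R}$ be disjoint sets with $r\in S_r$, called \emph{basins}. Define a vector $x$ on their union by
\begin{equation}\label{eq:excursion}
x(r)=1,\qquad x(v)=\sum_{u\in S_r}x(u)P(u,v)\quad\text{for }v\in S_r\setminus\{r\}.
\end{equation}
It counts the visits of the walk from $r$ before the walk returns to $r$ or leaves $S_r$. The probability of leaving first is $\phi_r=\sum_{u\in S_r}x(u)P(u,V\setminus S_r)$. This is positive, as $P$ is irreducible and $S_r\ne V$. Let $\chi_r$ equal $x/\phi_r$ on $S_r$ and zero elsewhere. Let $\nu_r$ equal $\chi_rP$ outside $S_r$ and zero on $S_r$. Then $\nu_r$ is a probability vector, and
\begin{equation}\label{eq:exit}
\chi_r(I-P)=\one_r-\nu_r .
\end{equation}
Indeed, the two sides agree at every node other than $r$, and both sum to zero.

\begin{algorithm}[ht]
\caption{DropRoots}
\begin{algorithmic}[1]
\REQUIRE $P$, roots $R$ with $|R|\ge2$, a bound $\kappa$ on the lifetime of $Q_R$, error $\delta\in(0,1]$.
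\STATE For each $v\notin R$ and $j\in[1:\ell]$, estimate to within $1/6$ the probability that the first root visited from $v$ has $j^{th}$ bit $1$, and round the estimate to $0$ or $1$. These bits form the \emph{label} of $v$. The label of a root is its name. Let $S_r$ be the set of nodes with label $r$.
\STATE Solve \eqref{eq:excursion} by RelativeSolve with error $\delta'=\delta/(7n)$. Form $\hat\chi_r$ and $\hat\nu_r$ from the result as $\chi_r$ and $\nu_r$ are formed from $x$.
\STATE For each root $r$, let $e_r$ maximize $\hat\nu_r$, and let $j(r)$ be a position where the label of $e_r$ differs from $r$.
\STATE Let $R_0$ be a largest set of roots that agree in $j(r)$ and in their bit at position $j(r)$. Set $R'=R\setminus R_0$.
\STATE Replace row $r$ of $P$ by $\hat\nu_r$ for each $r\in R_0$, and restrict the matrix to $V\setminus R'$. Compute the occupation vector of this walk by RelativeSolve with error $\delta'$, and call the result $\hat y$.
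\STATE Return $R'$ and $\hat z=\sum_{v\notin R}\hat y(v)\one_v+\sum_{r\in R_0}\hat y(r)\hat\chi_r$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:drop}
With high probability, {\rm DropRoots} takes time $m\,\sub\log^{O(1)}(2\kappa/\delta)$ and returns a nonempty $R'\subset R$ with $|R'|\le(1-\frac1{2\ell})|R|$, together with $\hat z\approx_\delta\one(I-Q_{R'})^{-1}$.
\end{lemma}

\begin{proof}
We start with the cost. Line 1 makes $\ell$ calls to the additive solver for $Q_R$. The equations \eqref{eq:excursion} for all basins form a single system. Its killed walk is obtained from $Q_R$ by deleting nodes and edges, so its lifetime is at most $\kappa$. Since the basins are disjoint, the vectors $\hat\chi_r$ and $\hat\nu_r$ have $O(m)$ nonzero entries in total.

We next bound the lifetime of the walk in line 5. Let $j$ be the common position $j(r)$ of the roots in $R_0$, and let $\beta$ be their common bit there. For $r\in R_0$, the $j^{th}$ bit of the label of $e_r$ is not $\beta$. So with probability at least $1/2-1/6=1/3$, the first root visited from $e_r$ (possibly $e_r$ itself) has $j^{th}$ bit different from $\beta$. Such a root lies in $R'$. In particular $R'$ is nonempty.

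We have $\hat\nu_r(e_r)\ge1/n$. After each visit to $R_0$, the modified walk therefore reaches its next root within $1+\kappa$ steps in expectation, and that root is in $R'$ with probability at least $1/(3n)$. Its lifetime is thus at most $\kappa+3n(1+\kappa)\le7n\kappa$. Theorem~\ref{thm:relative} now gives the running time. There are $2\ell$ choices of $(j,\beta)$, so $|R_0|\ge|R|/(2\ell)$.

We now prove that $\hat z$ is accurate. Let $\tilde P$ be $P$ with row $r$ replaced by the exact vector $\nu_r$, for each $r\in R_0$. It has the same support as the matrix in line 5, so its restriction to $V\setminus R'$ is a killed walk. Let $y$ be the occupation vector of that walk, extended by zero on $R'$, and let
\[
z=\sum_{v\notin R}y(v)\one_v+\sum_{r\in R_0}y(r)\chi_r.
\]
The vector $z$ vanishes on $R'$. By \eqref{eq:exit}, $z(I-P)=y(I-\tilde P)$, which equals $1$ at each node of $V\setminus R'$. Hence $z$ is exactly the occupation vector of $Q_{R'}$.

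Line 2 gives $\hat\chi_r\approx_{2\delta'}\chi_r$ and $\hat\nu_r\approx_{2\delta'}\nu_r$, and $\hat\nu_r$ is a probability vector. Apply Observation~\ref{obs:close} with $b=\one$ to the exact and the approximate walk. The weight of an edge into $o$ is the probability of a step into $R'$, so all weights of the two networks agree to within $e^{\pm2\delta'}$. By Lemma~\ref{lem:perturb}, their occupation vectors agree to within $e^{\pm4n\delta'}$. Adding the errors of line 5 and of $\hat\chi_r$, the total error is at most $(4n+3)\delta'\le\delta$.
\end{proof}

\subsection{The Algorithm for Arbitrary Chains}

The final algorithm alternates between dropping roots and contracting. It uses $\gamma=\epsilon/(2n)$, the values $\Lambda$ and $\delta$ from \eqref{eq:Lambda}, and $\kappa=2n^2\Lambda$. These parameters, and $n$, stay fixed during the recursion. In the first call every node is a root.

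\begin{algorithm}[ht]
\caption{MultiScaleStationary}
\begin{algorithmic}[1]
\REQUIRE network $w$, roots $R$.
\STATE $P(u,v)=w(u,v)/d(u)$.
\IF{$R$ consists of a single root $r$}
\STATE Set $\mu(r)=1$. On the other nodes, let $\mu$ be the output of RelativeSolve for $Q_R$ and $b=P(r,\cdot)$, with error $\gamma$.
\ELSE
\STATE $(R',\hat z)=\mathrm{DropRoots}(P,R,\kappa,\delta)$;\ \ $w'=\mathrm{Contract}(P,R',\gamma,\hat z)$.
\STATE $\hat\pi'=\mathrm{MultiScaleStationary}(w',R')$.
\STATE $\mu(v)=\hat z(v)\hat\pi'(C(v))$ for all $v$, where $\hat z=1$ on $R'$.
\ENDIF
\STATE Return the vector with entries $\mu(v)/d(v)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stationary Distributions in Almost-Linear Time]\label{thm:main}
Let $w$ be any network on a set $V$ of $n$ nodes, with $m$ edges, and let $\epsilon\in(0,1/2]$. With high probability, $\mathrm{MultiScaleStationary}(w,V)$ takes time
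\[
m\cdot\sub\cdot\log^{O(1)}(1/\epsilon)
\]
and returns $\hat\pi\approx_{\epsilon/2}\pi$ for some stationary vector $\pi$ of $w$. Dividing $\hat\pi$ by the sum of its entries solves {\sc RelativeStationary}.
\end{theorem}

\begin{proof}
In every call, $Q_R$ has lifetime at most $\kappa$. In the first call it is empty, and for later calls this is the second part of Theorem~\ref{thm:contract}. Contraction does not increase the number of nodes or edges. Both $\kappa$ and $1/\delta$ are polynomial in $n/\epsilon$. By Theorem~\ref{thm:relative} and Lemma~\ref{lem:drop}, each level of the recursion therefore takes time \eqref{eq:time}. The number of roots falls by a factor $1-1/(2\ell)$ per level, so there are $O(\log^2n)$ levels, and also at most $n$.

For correctness, note that dividing a stationary vector of $P$ by $d$ gives a stationary vector of $w$. At the last level, the stationary vector of $P$ with value $1$ at $r$ equals $P(r,\cdot)(I-Q_R)^{-1}$ elsewhere. So this level has error at most $\gamma$. By the first part of Theorem~\ref{thm:contract}, each earlier level adds at most $\gamma$ to the error. The total is at most $n\gamma=\epsilon/2$, and normalizing at most doubles it.
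\end{proof}

We state the application to linear systems in terms of the off-diagonal entries and the excess $s$ of the diagonal.

\begin{corollary}[Diagonally Dominant Systems]\label{cor:systems}
Let $W$ be a nonnegative $n\times n$ matrix with at most $m$ nonzero entries and row sums $d$. Let $s$ and $b$ be nonnegative vectors, and suppose that $L=\diag(s+d)-W$ is nonsingular. With high probability, both $bL^{-1}$ and $L^{-1}b^T$ can be approximated entrywise to within $e^{\pm\epsilon}$ in time \eqref{eq:time}.
\end{corollary}

\begin{proof}
Assume $b\ne0$. Add a node $o$ with weights $w(o,v)=b(v)$ and $w(u,o)=s(u)$, and let $w=W$ elsewhere. Every node can reach $o$, since otherwise $L$ would be block triangular with a singular diagonal block. The nodes reachable from $o$ therefore form a network. If $\pi$ is its stationary vector, extended by zero, then the entries $\pi(v)/\pi(o)$ form the solution of $xL=b$. Theorem~\ref{thm:main} approximates them.

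For the other system, let $y=\one L^{-1}>0$ and $Y=\diag(y)$. Set $W^*=W^TY$ and $s^*=\one$. The equation $yL=\one$ shows that the matrix formed from $W^*$ and $s^*$ is $L^*=L^TY$. So $Lx^T=b^T$ is equivalent to $xL^*=bY$, a system of the first kind. We first approximate $y$ with error $\epsilon/(4n+4)$. This changes the weights of the network for $xL^*=bY$ by the same error. By Lemma~\ref{lem:perturb}, the solution changes by at most a factor $e^{\pm\epsilon/2}$. We then solve the perturbed system with error $\epsilon/2$.
\end{proof}

Taking $W=(1-\alpha)P$ and $s=\alpha\one$ gives any row or any column of the personalized PageRank matrix, for any $\alpha\in(0,1]$. Taking $W=Q_R$ and $s(u)=P(u,R)$ gives the expected time to hit a set $R$, and the probability of entering it at a given node, from all starting points at once.

\subsection{A Lower Bound for Relative Approximation}

For fixed $\alpha$, the algorithm of \cite{BBCT} finds significant PageRanks in time that does not depend on the number of edges. Without a threshold this is impossible. We allow the algorithm to query in-degrees, out-degrees, and any entry of an in- or out-adjacency list.

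\begin{theorem}[Hardness without a Threshold]
Let $1\le q\le p$ be integers and let $0<\alpha<1$. Suppose that an algorithm approximates a given personalized PageRank value to within some finite factor, with probability at least $2/3$, on all unweighted graphs with $n=4p+2$ nodes and $m=2p(q+2)$ edges. Then it makes at least $m/18$ queries in the worst case.
\end{theorem}

\begin{proof}
Take a $q$-regular bipartite graph with $p$ nodes on each side, directed from left to right. Add a hub with links to all left nodes and from all right nodes. Let $G_0$ consist of two disjoint copies of this graph, with hubs $u$ and $v$. Form $G_1$ by choosing one of the $pq$ bipartite edges uniformly and exchanging the heads of its two copies, keeping all positions in the adjacency lists.

The value $\mathrm{PersonalizedPageRank}_u(v)$ is zero in $G_0$ and positive in $G_1$. The answer to any one query differs between the two graphs for at most one choice of the edge. An algorithm with $t$ queries thus behaves identically on them with probability at least $1-t/(pq)$. It follows that $t\ge pq/3\ge m/18$.
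\end{proof}

\appendix
\section{A Perturbation Bound}

The following lemma is classical; see \cite{OC}.

\begin{lemma}[Entrywise Perturbation]\label{lem:perturb}
Let $w\approx_\delta w'$ be networks on the same set of at most $n$ nodes. For every stationary vector $\pi$ of $w$ there is a stationary vector $\pi'$ of $w'$ with $\pi'\approx_{n\delta}\pi$. In particular, $\pi'(u)/\pi'(v)\approx_{2n\delta}\pi(u)/\pi(v)$ for all $u$ and $v$.
\end{lemma}

\begin{proof}
By the Markov chain tree theorem (see \cite{AT}), one stationary vector of $w$ is
\[
v\longmapsto\sum_{\mathcal T}\ \prod_{(a,a')\in\mathcal T}w(a,a'),
\]
where $\mathcal T$ ranges over the spanning trees with all edges directed toward $v$. The same formula holds for $w'$. Each product has fewer than $n$ factors, so the two vectors agree to within $e^{\pm n\delta}$. Scaling both by the same constant proves the lemma.
\end{proof}

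\end{document}
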